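# Learning Petri Nets with Polynomially Many Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esparza, Leucker and Schlund showed that a sound workflow net can be learned by asking a teacher which event sequences are executable. Their algorithm consults the teacher about every reachable marking, and they proved that exponentially many queries can be necessary. We show that the size of the state space is not the source of this cost. For fixed $k$ and $d$, every $k$-bounded Petri net with $n$ transitions, each consuming at most $d$ tokens, can be learned exactly with $\mathcal O(n^{\max(k,d)+1})$ yes/no queries. For $d\ge 2$ this is optimal, even for sound workflow nets. If the teacher also completes executable sequences to runs, then in sound safe workflow nets only the transitions that violate the free-choice condition count towards $d$, and sound free-choice workflow nets can be learned in polynomial time with an optimal $\Theta(n^2)$ queries. None of these algorithms uses equivalence queries.

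## 1. Introduction

An event log rarely contains all the behaviour of a business process. Esparza, Leucker and Schlund [10] proposed to obtain the missing information from a *Teacher*, for instance an employee, who can tell whether a sequence of tasks is the beginning of some use case, and if so can complete it. The Teacher never has to read or approve a model. Nevertheless, the *Learner* is guaranteed to end with a correct Petri net.

The price is the number of queries. The algorithm WNL of [10] asks $\mathcal O(nr^2)$ queries for a net with $n$ transitions and $r$ reachable markings, and it consults the Teacher about each of these markings. Since $r$ grows exponentially with the degree of concurrency, WNL is most expensive on the very systems for which one wants a Petri net instead of an automaton. An exponential lower bound, also proved in [10], suggests that nothing can be done about this.

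However, the nets used in that lower bound contain a transition with $\Theta(n)$ input places. In this paper we show that, for safe nets, such transitions are the only obstacle. Call the number of tokens consumed by a transition its *fan-in*. Our main result is that, for fixed $k\geq 1$ and $d\ge2$, learning $k$-bounded nets of fan-in at most $d$ takes

$$\Theta\big(n^{\max(k,d)+1}\big)$$

membership queries, whatever the number of reachable markings. The upper bound needs only yes/no answers, and it assumes neither soundness nor reversibility. The lower bound holds for sound workflow nets and the more helpful Teacher of [10].

Workflows often do contain large joins, which close many parallel branches. With the Teacher of [10], we show that in sound safe workflow nets these joins are harmless as long as they satisfy the free-choice condition: the query complexity is $\Theta(n^{d+1})$, where $d\ge1$ bounds the fan-in of the *other* transitions. If the whole net is free-choice, then $\Theta(n^2)$ queries are necessary and sufficient, and the Learner also runs in polynomial time. Without free choice, polynomial time is impossible already for fan-in 2, unless $\mathrm P=\mathrm{NP}$.

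Technically, the main result rests on three facts about the Parikh vectors of firing sequences:

(a) the sequences that *enable* a transition are described by polynomial equations of degree at most $k$;

(b) the sequences that *do not enable* it are described by a polynomial equation of degree at most $d$; and

(c) whether all polynomials of a given degree that vanish on some points also vanish on a further point is a question of linear algebra.

The Learner never finds these equations. It uses (a) to deduce positive answers and (b) to deduce negative ones. Every answer that it cannot deduce increases the dimension of a vector space, and this can happen only polynomially often. The result is a filter between Learner and Teacher, which realizes the "teaching assistants" proposed as future work in [10].

To our knowledge, no polynomial bound was known for learning these classes from membership queries. The closest work is that of Muscholl and Walukiewicz [15], who learn sound deterministic negotiations with a number of queries polynomial in the size of the model. They allow repeated labels, which we do not, but they need equivalence queries and must be given the distribution of the actions over the processes. Mining algorithms such as [3] rediscover subclasses of free-choice nets from a log that is assumed to be complete. Bochmann and Jourdan [7] study conformance testing of $k$-bounded nets, and obtain efficient tests for free-choice nets under specific fault assumptions.

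We borrow several tools. Learning by closing a set of examples is classical (see e.g. [12]), and our filter is a "knows what it knows" learner in the sense of [13]. The reduction of polynomial invariants to linear algebra is used in program analysis [14]. Linear algebra modulo 2 was applied to net synthesis by Schmitt [16], and polyhedral hulls of Parikh vectors to process discovery by Carmona and Cortadella [8].

**Outline** Section 2 fixes notation and states the results we use. Section 3 presents the learning algorithm and the matching lower bound. Section 4 deals with large joins and with the runtime of the Learner. Section 5 concludes.

## 2. Preliminaries

### 2.1. Petri Nets

A *net* $N=(P,T,W,m_0)$ consists of finite sets of places and transitions, a weight function $W\colon (P\times T)\cup(T\times P)\to\mathbb N$, and an initial marking. Self-loops are allowed. We write ${}^\bullet x$ and $x^\bullet$ for presets and postsets, $C(p,t)=W(t,p)-W(p,t)$ for the incidence matrix, and $n=|T|$. A marking $m$ *enables* $t$ if $m(p)\ge W(p,t)$ for all $p$. The language $\mathcal L(N)\subseteq T^*$ is the set of firing sequences from $m_0$. As in [10], the letters are the transitions themselves.

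Let $\psi(w)\in\mathbb N^T$ be the Parikh vector of $w$. By the marking equation, the number of tokens on $p$ after $w\in\mathcal L(N)$ is $\mu_p(\psi(w))$, where

$$\mu_p(x)=m_0(p)+\sum_{t\in T}C(p,t)\,x_t .$$

A net is *$k$-bounded* if no reachable marking puts more than $k$ tokens on a place, and *safe* if it is 1-bounded. It is *reversible* if $m_0$ can be reached from every reachable marking. The *fan-in* of $t$ is $\sum_p W(p,t)$. For $k,d\ge1$, let $\mathcal N(k,d)$ be the class of $k$-bounded nets whose transitions have fan-in at most $d$. Throughout the paper, $D=\max(k,d)$.

### 2.2. Workflow Nets

A *workflow net* has places $i$ and $o$ with ${}^\bullet i=\emptyset=o^\bullet$ such that every node lies on a path from $i$ to $o$. Its initial marking is $[i]$, a single token on $i$. A *run* is a firing sequence leading to $[o]$. The net is *sound* if every firing sequence is a prefix of a run and every transition occurs in a run. This is equivalent to the definition used in [10] (see [1]).

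In a sound workflow net, $[o]$ is the only reachable marking that enables no transition. If the net is also safe, then all its weights are 0 or 1.

### 2.3. Learning and Synthesis

The Learner knows $T$ and a class of nets containing the target $N$. It must terminate with a description of $\mathcal L(N)$. Learners are deterministic. We consider three kinds of queries.

- A *membership query* is a word $w\in T^*$. The Teacher says whether $w\in\mathcal L(N)$.
- A *workflow query* [10] is a membership query about a sound workflow net in which a positive answer comes with a run extending $w$. The Teacher chooses the run.
- An *equivalence query* describes a language. The Teacher confirms that it equals $\mathcal L(N)$, or returns a word in the symmetric difference. Only Section 3.5 assumes such a Teacher.

We use three known results.

**(R1)** Angluin's algorithm [4] computes the minimal complete DFA of a regular language from membership and equivalence queries. Its hypotheses are DFAs no larger than this DFA. Its runtime is polynomial in the size of this DFA and the length of the longest counterexample.

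**(R2)** Given a finite transition system isomorphic to the reachability graph of some net, one can compute such a net in polynomial time [5, 6].

**(R3)** The reachability graph of a bounded reversible net is the minimal DFA of its language, without the trap state [10, Theorem 3.2].

The conclusion of (R3) also holds for sound workflow nets. Indeed, let two reachable markings $m,m'$ have the same firing sequences, and let $z$ lead from $m$ to $[o]$. Then $z$ leads from $m'$ to a marking that enables nothing, hence to $[o]$. The marking equation gives $m=m'$.

## 3. A Learning Algorithm for Nets of Bounded Fan-in

We first show how to deduce answers from earlier answers. We then use these deductions to shield the Teacher from almost all the queries of a conventional Learner.

### 3.1. Deducing Answers by Interpolation

Let $B_j=\binom{n+j}{j}$ be the number of monomials of degree at most $j$ in the variables $(x_t)_{t\in T}$. For $w\in T^*$, let $v_j(w)\in\mathbb Q^{B_j}$ be the vector of the values of these monomials at $\psi(w)$. If $f$ is a polynomial of degree at most $j$, then $f(\psi(w))$ is a linear function of $v_j(w)$. So, for every set $X$ of words:

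$(\ast)$ If $f$ vanishes on $\psi(X)$ and $v_j(w)\in\operatorname{span}v_j(X)$, then $f$ vanishes at $\psi(w)$.

**Lemma 3.1.** Let $N$ be a net, $t\in T$, $X\subseteq\mathcal L(N)$ and $w\in\mathcal L(N)$.

(1) Assume $N$ is $k$-bounded. If $ut\in\mathcal L(N)$ for all $u\in X$, and $v_k(w)\in\operatorname{span}v_k(X)$, then $wt\in\mathcal L(N)$.

(2) Assume $t$ has fan-in at most $d$. If $ut\notin\mathcal L(N)$ for all $u\in X$, and $v_d(w)\in\operatorname{span}v_d(X)$, then $wt\notin\mathcal L(N)$.

**Proof:**
For (1), consider for each $p\in{}^\bullet t$ the polynomial

$$g_p=\prod_{j=W(p,t)}^{k}(\mu_p-j).$$

Since $W(p,t)\ge1$, its degree is at most $k$. For every firing sequence $u$ we have $\mu_p(\psi(u))\in\{0,\dots,k\}$, and so $g_p(\psi(u))=0$ iff $p$ carries at least $W(p,t)$ tokens after $u$. Hence $t$ is enabled after $u$ iff all the $g_p$ vanish at $\psi(u)$. Apply $(\ast)$ to each $g_p$.

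For (2), consider

$$h=\prod_{p\in{}^\bullet t}\ \prod_{j=0}^{W(p,t)-1}(\mu_p-j).$$

Its degree is at most the fan-in of $t$. Token counts are nonnegative integers. So, for every firing sequence $u$, we have $h(\psi(u))=0$ iff some $p$ carries fewer than $W(p,t)$ tokens after $u$, that is, iff $t$ is not enabled after $u$. Apply $(\ast)$ to $h$. $\square$

For example, $v_1(uab)=v_1(ua)+v_1(ub)-v_1(u)$. So if a safe net enables $t$ after $u$, $ua$ and $ub$, and $uab$ is a firing sequence, then it enables $t$ after $uab$. Similarly, if three concurrent transitions span a cube of markings, then a transition of fan-in 2 that is disabled at seven corners is disabled at the eighth.

### 3.2. A Teaching Assistant

The *Assistant* receives the membership queries of a Learner. For each transition $t$ it maintains subspaces $\mathit{Pos}_t\subseteq\mathbb Q^{B_k}$ and $\mathit{Neg}_t\subseteq\mathbb Q^{B_d}$. They are initially $\{0\}$, and are kept from one query to the next.

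**Algorithm 1:** Answering a query $w$

```
for each prefix ut of w (with t ∈ T), by increasing length, do
    if v_k(u) ∈ Pos_t then continue
    if v_d(u) ∈ Neg_t then return "no"
    ask the Teacher whether ut ∈ L(N)
    if the answer is "yes" then add v_k(u) to Pos_t
    else add v_d(u) to Neg_t and return "no"
return "yes"
```

**Theorem 3.1.** Let $N\in\mathcal N(k,d)$. The Assistant correctly answers any sequence of membership queries, and in total asks the Teacher at most $n(B_k+B_d)$ queries. Each answer takes time polynomial in $B_D$ and the length of the longest query so far.

**Proof:**
We claim that three invariants hold:

- $\mathit{Pos}_t$ is spanned by vectors $v_k(u')$ with $u't\in\mathcal L(N)$;
- $\mathit{Neg}_t$ is spanned by vectors $v_d(u')$ with $u'\in\mathcal L(N)$ and $u't\notin\mathcal L(N)$;
- whenever the loop examines $ut$, we have $u\in\mathcal L(N)$.

They hold initially. Given the invariants, Lemma 3.1 shows that the first test succeeds only if $ut\in\mathcal L(N)$, and the second only if $ut\notin\mathcal L(N)$. So the invariants are preserved. Since $\mathcal L(N)$ is prefix-closed, the answers are correct.

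The Teacher is asked only if both tests fail. Whatever the answer, the dimension of $\mathit{Pos}_t$ or of $\mathit{Neg}_t$ then increases. The sum of all dimensions is at most $n(B_k+B_d)$. Finally, the tests amount to Gaussian elimination on integer vectors, and the entries of $v_D(u)$ have $\mathcal O(D\log(|u|+2))$ bits. $\square$

### 3.3. Learning the Minimal DFA by Testing

We still need a Learner that knows when to stop. The same lemma allows it to check a hypothesis without an equivalence query.

**Proposition 3.1.** Let $H$ be a complete DFA with $s$ states whose language $S$ is nonempty and prefix-closed. In time polynomial in $s$ and $B_D$ one can compute a set $Y$ of at most $n(B_k+B_d)$ words with the following property: if $N\in\mathcal N(k,d)$ and $\mathcal L(N)$ agrees with $S$ on all prefixes of words of $Y$, then $\mathcal L(N)=S$.

**Proof:**
For $t\in T$, let $S_t^+=\{u\in S: ut\in S\}$ and $S_t^-=\{u\in S:ut\notin S\}$. Choose words $X_t^+\subseteq S_t^+$ whose $v_k$-vectors form a basis of $\operatorname{span}v_k(S_t^+)$. Choose words $X_t^-\subseteq S_t^-$ whose $v_d$-vectors form a basis of $\operatorname{span}v_d(S_t^-)$. Let

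$$Y=\{ut: t\in T,\ u\in X_t^+\cup X_t^-\}.$$

Assume $\mathcal L(N)$ agrees with $S$ on the prefixes of these words. Then $X_t^+$ consists of firing sequences after which $t$ is enabled, and $X_t^-$ of firing sequences after which it is not. Let $w\in S\cap\mathcal L(N)$. If $wt\in S$, then Lemma 3.1(1) with $X=X_t^+$ gives $wt\in\mathcal L(N)$. If $wt\notin S$, then Lemma 3.1(2) with $X=X_t^-$ gives $wt\notin\mathcal L(N)$. Both languages contain $\epsilon$ and are prefix-closed, so they are equal by induction on the length of words.

To compute the bases we proceed as in [14]. We keep the word $\epsilon$. For every kept word $u$ and every $a\in T$ we examine $ua$, and keep it iff $v_D(ua)$ is not in the span of the vectors of the words already kept that lead to the same state of $H$. At most $sB_D$ words are kept. They form a prefix-closed set, so their length is less than $sB_D$.

Substituting $x_a+1$ for $x_a$ does not increase the degree of a polynomial. So there is a matrix $M_a$ with $v_D(ua)=M_av_D(u)$ for all $u$. It follows by induction on $|w|$ that every $v_D(w)$ is in the span of the vectors of the kept words leading to the same state as $w$. Membership of $w$ in $S_t^+$ and $S_t^-$ depends only on this state, and $v_k$ and $v_d$ are projections of $v_D$. So the bases can be selected among the kept words. $\square$

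**Theorem 3.2. (Learning by Interpolation)**
There is a Learner that, for every $N\in\mathcal N(k,d)$, computes the minimal DFA of $\mathcal L(N)$ with at most

$$n\left(\binom{n+k}{k}+\binom{n+d}{d}\right)$$

membership queries. Its runtime is polynomial in $B_D$ and the number $r$ of reachable markings. If $N$ is reversible or a sound workflow net, it also returns, within the same bounds, a net whose reachability graph is isomorphic to that of $N$.

**Proof:**
Run Angluin's algorithm (R1), and send its membership queries to the Assistant. Answer an equivalence query $H$ as follows.

- If $H$ rejects $\epsilon$, then $\epsilon$ is a counterexample.
- If $\mathcal L(H)$ is not prefix-closed, find by graph search words $u,z$ such that $H$ rejects $u$ and accepts $uz$. One of $u$ and $uz$ is a counterexample, and the Assistant tells us which.
- Otherwise compute the set $Y$ of Proposition 3.1, and submit all prefixes of its words to the Assistant. Either one of them is a counterexample, or $\mathcal L(H)=\mathcal L(N)$.

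Every hypothesis has at most $r+1$ states. So the lengths of the counterexamples, and hence the total runtime, are polynomial in $r$ and $B_D$. Only the Assistant talks to the Teacher, so Theorem 3.1 bounds the number of queries. The last claim follows from (R2), (R3) and the remark after (R3). $\square$

In all cases, a net of $\mathcal N(k,d)$ with the learned language can be found by exhaustive search, without further queries.

As an illustration, take the buffers used as a benchmark in [10]. The standard net for a buffer with 40 cells is safe and has 41 transitions of fan-in at most 2. Learning by exploration consults the Teacher about each of its $2^{40}$ markings. Theorem 3.2 gives at most $41\cdot(42+903)=38745$ queries.

#### 3.3.1. Length of the Queries

A small number of queries would be of little use if they were unreasonably long. Let $\delta$ be the *diameter* of $N$: the least number such that, whenever a reachable marking $m$ can reach $m'$, it can do so in at most $\delta$ steps. If no transition occurs twice in a firing sequence, then $\delta\le n$. At the price of a larger runtime, the Learner can keep its queries short without knowing $\delta$.

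**Proposition 3.2.** The query bound of Theorem 3.2 can be achieved with queries of length at most $(D+1)(\delta+1)$.

**Proof:**
Before submitting a word to the Assistant, submit all shorter words by increasing length. By Theorem 3.1 the query bound still holds.

Suppose the Assistant examines $ut$ with $|u|\ge(D+1)(\delta+1)$. Choose $D+1$ disjoint factors of $u$ of length $\delta+1$, and for each of them a shorter sequence connecting the same two markings. For $I\subseteq\{0,\dots,D\}$, let $u_I$ be the result of replacing the factors with index in $I$. All $u_I$ are firing sequences leading to the same marking, and $\psi(u_I)=\psi(u)+\sum_{l\in I}z_l$ for some vectors $z_0,\dots,z_D$. Finite differences of order $D+1$ annihilate polynomials of degree at most $D$, so

$$\sum_I(-1)^{|I|}\,v_D(u_I)=0 .$$

The words $u_It$ with $I\ne\emptyset$ have already been treated, all with the same answer. So either all these $v_k(u_I)$ belong to $\mathit{Pos}_t$, or all these $v_d(u_I)$ belong to $\mathit{Neg}_t$. By the displayed equation the same holds for $u=u_\emptyset$, and the Teacher is not asked. $\square$

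### 3.4. A Matching Lower Bound

We show that each of $k$ and $d$ must appear in the exponent.

**Theorem 3.3.** Let $d\ge2$ or $k=1$, and assume $s=\lfloor (n-2)/(3D+1)\rfloor\ge2$. Every Learner for the sound workflow nets of $\mathcal N(k,d)$ with $n$ transitions asks at least $s^{D+1}/2$ workflow queries in the worst case.

**Proof:**
Write $[s]=\{1,\dots,s\}$. We construct families of nets with a common set of at most $n$ transitions. To get exactly $n$, prefix each net with the same chain of fresh transitions, which does not affect the argument.

*Case $D=d$.* For $\sigma_1,\dots,\sigma_s\in[s]^d$, consider the net with the following transitions, where $l\in[d]$ and $x,j\in[s]$:

$$\begin{aligned}
\mathit{init}&: i\to c_1+\dots+c_d, & a_{l,x}&: c_l\to q_{l,x}, \qquad b_{l,x}: q_{l,x}\to e_l,\\
\mathit{fin}&: e_1+\dots+e_d\to o, & t_j&: q_{1,\sigma_j(1)}+\dots+q_{d,\sigma_j(d)}\to o .
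\end{aligned}$$

There are $d$ parallel branches, each making one of $s$ choices, and $t_j$ is a shortcut available for one combination of choices. The net is a sound safe workflow net of fan-in $d$ with $(2d+1)s+2$ transitions. Different tuples $(\sigma_1,\dots,\sigma_s)$ give different languages.

The Teacher maintains candidate sets $S_1,\dots,S_s$, initially all equal to $[s]^d$. A query containing no $t_j$ has the same answer in all nets, and if it is positive the Teacher completes it to a run ending in $\mathit{fin}$. A query containing $t_j$ is negative in all nets unless it consists of $\mathit{init}$, then $a_{1,x_1},\dots,a_{d,x_d}$ in some order, and then $t_j$. In this case let $x=(x_1,\dots,x_d)$. If $S_j=\{x\}$, the Teacher answers "yes" and returns the query itself. Otherwise she answers "no" and deletes $x$ from $S_j$.

All tuples in $S_1\times\dots\times S_s$ remain consistent with the answers. So the Learner cannot stop before every $S_j$ is a singleton, which takes $s(s^d-1)\ge s^{d+1}/2$ queries.

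*Case $D=k>d\ge2$.* Let $N_0$ have the following $(3k+1)s$ transitions, where $l\in[k]$, $x,j\in[s]$, $c_0=i$ and $e_k=o$:

$$\begin{aligned}
a_{l,x}&: c_{l-1}\to c_l+q_{l,x}, & t_j&: c_k\to e_0,\\
b_{l,x}&: e_{l-1}+q_{l,x}\to q'_{l,x}, & b'_{l,x}&: q'_{l,x}\to e_l .
\end{aligned}$$

This is a sound safe workflow net. Its runs are the $s^{k+1}$ words

$$\rho(x,j)=a_{1,x_1}\cdots a_{k,x_k}\;t_j\;b_{1,x_1}b'_{1,x_1}\cdots b_{k,x_k}b'_{k,x_k}\qquad(x\in[s]^k,\ j\in[s]).$$

For $\sigma\in[s]^k$ and $j\in[s]$, obtain $N_{\sigma,j}$ by adding one unmarked place $p$. For all $l$ and all $x\ne\sigma(l)$, the transition $a_{l,x}$ puts a token on $p$ and $b'_{l,x}$ removes one. Moreover, $t_j$ has a self-loop on $p$.

The place $p$ carries at most $k$ tokens and never blocks a $b'_{l,x}$. It blocks $t_j$ exactly when the choices made are $\sigma$. So the firing sequences of $N_{\sigma,j}$ are those of $N_0$ that do not begin with $a_{1,\sigma(1)}\cdots a_{k,\sigma(k)}t_j$. Since $s\ge2$, the net $N_{\sigma,j}$ is a sound workflow net in $\mathcal N(k,2)$, and it has all the runs of $N_0$ except $\rho(\sigma,j)$.

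Let the Teacher answer according to $N_0$. A negative answer is valid for every $N_{\sigma,j}$. A positive answer with run $\rho(x,j)$ is valid for all of them except $N_{x,j}$. So the Learner needs $s^{k+1}$ queries to exclude them all. $\square$

For fixed $k\geq 1$ and $d\ge2$, Theorems 3.2 and 3.3 give the query complexity $\Theta(n^{D+1})$. If $D$ grows with $n$, the two bounds still agree up to a factor $2^{\mathcal O(D)}$, because $B_D\le(e(n+D)/D)^D$. Taking $k=1$ and $d=\lfloor(n-4)/6\rfloor$ gives an exponential lower bound, as in [10].

### 3.5. Event Logs and Unbounded Nets

Each half of Lemma 3.1 uses only one of the two parameters. If the Teacher can also criticize hypotheses, as in the design scenario of [10], then one half suffices.

**Theorem 3.4.**

(1) The $k$-bounded nets, of arbitrary fan-in, can be learned with at most $nB_k+1$ equivalence queries.

(2) The nets of fan-in at most $d$, bounded or not, can be learned with at most $nB_d+1$ equivalence queries, plus $\lceil\log_2\ell\rceil$ membership queries for each counterexample of length $\ell$.

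The hypotheses and the output are given by families of subspaces. For fixed $k$ or $d$, respectively, the Learner runs in time polynomial in $n$ and the length of the counterexamples.

**Proof:**
(1) The hypothesis is the set of words all of whose prefixes $ut$ satisfy $v_k(u)\in\mathit{Pos}_t$. By Lemma 3.1(1) it is contained in $\mathcal L(N)$, so every counterexample is a firing sequence. For each prefix $ut$ of the counterexample, add $v_k(u)$ to $\mathit{Pos}_t$. Some dimension increases.

(2) The hypothesis is the set of words with no prefix $ut$ such that $v_d(u)\in\mathit{Neg}_t$. By Lemma 3.1(2) it contains $\mathcal L(N)$, so no counterexample is a firing sequence. Binary search finds the prefix $ut$ of the counterexample with $u\in\mathcal L(N)$ and $ut\notin\mathcal L(N)$. Adding $v_d(u)$ to $\mathit{Neg}_t$ increases its dimension. $\square$

An existing event log can be inserted into the spaces $\mathit{Pos}_t$ as in (1), both here and in Algorithm 1.

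Part (1) also bounds the size of a sufficient log. If $N$ is a $k$-bounded sound workflow net, the counterexamples can be chosen to be runs. The final hypothesis depends only on these runs. So $N$ has a set of at most $nB_k$ runs such that *every $k$-bounded net that can execute them can execute all of $\mathcal L(N)$*. For safe nets, $n(n+1)$ runs suffice. The net $N_0$ of Theorem 3.3 shows that the order $n^{k+1}$ is optimal, since none of its runs can be omitted.

## 4. Workflow Nets with Large Joins

We now consider sound safe workflow nets and workflow queries. The runs supplied by the Teacher allow us to handle joins of arbitrary fan-in.

### 4.1. Free Transitions

A transition $t$ is *free* if ${}^\bullet a\cap{}^\bullet t\ne\emptyset$ implies ${}^\bullet t\subseteq{}^\bullet a$ for every transition $a$. For instance, a join that shares no input place with another transition is free. Let $\mathcal W(d)$ be the class of sound safe workflow nets in which every transition is free or has fan-in at most $d$. The Learner is not told which transitions are free.

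For $u\in\mathcal L(N)$, let $\beta_t(u)=1$ if $ut\in\mathcal L(N)$, and $\beta_t(u)=0$ otherwise. For a free transition, this bit can be computed by reading a run backwards.

**Lemma 4.1.** Let $t$ be a free transition of a sound safe workflow net $N$, and let $ua,wa\in\mathcal L(N)$ with $a\in T$. If $\beta_t(ua)=\beta_t(wa)$, then $\beta_t(u)=\beta_t(w)$.

**Proof:**
There are three cases.

- $a$ consumes a token from ${}^\bullet t$. Then ${}^\bullet t\subseteq{}^\bullet a$, so $\beta_t(u)=\beta_t(w)=1$.
- $a$ consumes no token from ${}^\bullet t$, but puts a token on some $p\in{}^\bullet t$. By safeness $p$ is empty whenever $a$ is enabled, so $\beta_t(u)=\beta_t(w)=0$.
- $a$ does not touch ${}^\bullet t$. Then $\beta_t(u)=\beta_t(ua)=\beta_t(wa)=\beta_t(w)$. $\square$

**Theorem 4.1.** The class $\mathcal W(d)$ can be learned with at most $(n+1)^2+n(B_d+2n)$ workflow queries. For every fixed $d\ge1$, its query complexity is $\Theta(n^{d+1})$.

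**Proof:**
The lower bound is Theorem 3.3 with $k=1$.

For the upper bound we work over the field $\mathbb F_2$. Both $v_j(w)$ and, by safeness, the marking reached by a firing sequence $w$ depend only on $x=\psi(w)\bmod2$. We also write $v_j(x)$ for $v_j(w)$. Lemma 3.1 with $k=1$ remains valid over $\mathbb F_2$: on firing sequences, the polynomials $g_p=\mu_p-1$ and $h=\prod_{p\in{}^\bullet t}\mu_p$ take values in $\{-1,0,1\}$, so they vanish iff they vanish modulo 2.

The Learner maintains the following objects, all initially trivial:

- the spaces $\mathit{Pos}_t$ and $\mathit{Neg}_t$, as before;
- a space $\mathit{Fin}$, spanned by vectors $v_1(\rho)$ of runs $\rho$; and
- sets $Z_t\subseteq T\times\{0,1\}$, consisting of pairs $(a,\beta_t(ua))$ with $ua\in\mathcal L(N)$ and $\beta_t(u)=0$.

Let $G$ be the graph on $\mathbb F_2^T$ that has a $t$-labelled edge from $x$ to $x+\psi(t)$ whenever $v_1(x)\in\mathit{Pos}_t$. By Lemma 3.1(1), every path from $0$ spells a firing sequence. Call $x$ *final* if $v_1(x)\in\mathit{Fin}$. Applying $(\ast)$ to the polynomials $\mu_p-[o](p)$ shows that every path from $0$ to a final vertex spells a run.

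As long as $G$ has a path from $0$ to an unprocessed vertex $x$, spelling a word $w$, the Learner processes $x$ in two steps.

*Step 1: find a run $\rho$ extending $w$.* If $G$ has a path from $x$ to a final vertex, use it. Otherwise ask the query $w$ and obtain $\rho$ from the Teacher. Add $v_1(u)$ to $\mathit{Pos}_a$ for every prefix $ua$ of $\rho$, and add $v_1(\rho)$ to $\mathit{Fin}$. This creates a path from $x$ to a final vertex, so some dimension has increased.

*Step 2: for each $t$, compute $\beta_t$ on the prefixes of $\rho$, from the longest to the shortest.* We have $\beta_t(\rho)=0$. Let $ua$ be a prefix for which $b=\beta_t(ua)$ is known.

- If $v_1(u)\in\mathit{Pos}_t$, then $\beta_t(u)=1$ by Lemma 3.1(1).
- If $v_d(u)\in\mathit{Neg}_t$ *and* $(a,b)\in Z_t$, then $\beta_t(u)=0$. This follows from Lemma 3.1(2) if $t$ has fan-in at most $d$, and from Lemma 4.1 if $t$ is free.
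- Otherwise ask the query $ut$. If the answer is positive, add $v_1(u)$ to $\mathit{Pos}_t$. If not, add $v_d(u)$ to $\mathit{Neg}_t$ and $(a,b)$ to $Z_t$.

After Step 2, the edges leaving $x$ are labelled by exactly the transitions enabled after $w$. So after at most $2^n$ rounds the part of $G$ reachable from $0$, with all vertices accepting, is a DFA for $\mathcal L(N)$. Minimization and (R2) yield a net.

Every query increases the dimension of $\mathit{Fin}$, of some $\mathit{Pos}_t$ or of some $\mathit{Neg}_t$, or the size of some $Z_t$. These quantities are bounded by $n+1$, $n+1$, $B_d$ and $2n$, respectively. Summing gives the bound. $\square$

### 4.2. Learning Free-Choice Nets in Polynomial Time

A net with weights in $\{0,1\}$ is *free-choice* if the presets of any two transitions are equal or disjoint. A *cluster* is a maximal set $c$ of transitions with the same preset ${}^\bullet c$. Its transitions are enabled together, and stay enabled until one of them fires.

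Sound free-choice workflow nets are safe [1], and so they belong to $\mathcal W(1)$. We now learn them without enumerating their markings. The construction uses allocations, which select one transition per cluster [9], and markings that enable a single cluster [11]. Fix a sound free-choice workflow net $N$.

**Finding the clusters** The Learner asks the query $\epsilon$ and stores the run it receives. Call a transition *classified* once its cluster has been found. While some stored run contains an unclassified transition, the Learner writes this run as $wtz$, where $t$ is unclassified and all letters of $z$ are classified.

Let $c$ be the cluster of $t$. No member of $c$ occurs in $z$, and the run ends in $[o]$, so $c$ is not enabled after $wt$. Every other transition enabled after $w$ is still enabled after $wt$. Hence

$$c=\{a\in T: wa\in\mathcal L(N),\ wta\notin\mathcal L(N)\}.$$

The Learner determines $c$ with $2n$ queries, and stores the runs returned for the words $wa$ with $a\in c$. It sets $w_c=w$ and $t_c=t$.

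At the end, every classified transition occurs in a stored run, and all letters of stored runs are classified. So if $p=i$, or $p\neq o$ is an output place of a classified transition, then some classified transition consumes from $p$, and the cluster $p^\bullet$ has been found. Since every transition lies on a path from $i$, all clusters have been found.

Write $e\to c$ if $t_e^\bullet\cap{}^\bullet c\ne\emptyset$. In this case $c$ was found before $e$, because the token produced by $t_e$ is consumed in the corresponding suffix $z$. So the transitive closure $\prec$ of $\to$ is a strict partial order. The Learner does not know it yet.

**Sweeps** The *sweep* from $w\in\mathcal L(N)$ goes through the clusters in reverse order of discovery. At the turn of $c$, it appends $t_c$ to the current word if $t_c$ is enabled. This takes at most $n$ queries. Let $U(w)$ be the set of clusters that fire in the sweep, and let $\chi(w)$ be its characteristic vector.

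**Lemma 4.2.** Let $w\in\mathcal L(N)$.

(1) The sweep from $w$ ends in $[o]$. If the turn of one cluster is skipped, then no other cluster is enabled at the end.

(2) $U(w)$ is upward closed with respect to $\prec$, and its minimal elements are exactly the clusters enabled after $w$.

(3) For every transition $a$ there is a vector $\Delta_a$, independent of $w$, such that $\chi(wa)=\chi(w)+\Delta_a$ whenever $wa\in\mathcal L(N)$.

**Proof:**
Note that $e\to c$ implies that the turn of $e$ comes strictly before the turn of $c$.

(1) By safeness, and because $c\not\to c$, the cluster $c$ is disabled right after its turn. No later step puts a token on ${}^\bullet c$. So every cluster that had its turn is disabled at the end. If no cluster is enabled, the marking is $[o]$.

(2) If $e\in U(w)$ and $e\to c$, then the sweep puts a token on ${}^\bullet c$. By (1) it also removes this token, so $c\in U(w)$. Hence $U(w)$ is upward closed.

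If $c$ is minimal in $U(w)$, then $t_c$ fires although the sweep puts no token on ${}^\bullet c$. So $c$ is enabled after $w$. Conversely, if $c$ is enabled after $w$, then it stays enabled until its turn, so $c\in U(w)$. If $c$ were not minimal, upward closure would give some $e\in U(w)$ with $e\to c$. Then $t_e$ would put a second token on a place of ${}^\bullet c$, contradicting safeness.

(3) Let $A$ be the matrix with columns $C(\cdot,t_c)$. The columns are linearly independent. Indeed, in a nontrivial linear combination, let $c$ be the first cluster in the sweep order with a nonzero coefficient. At a place of ${}^\bullet c$, the column of $c$ has entry $-1$ and all later columns have entry $0$, so the combination is nonzero.

Let $m$ be the marking after $w$. By (1) and the marking equation,

$$m+A\chi(w)=[o]=m+C(\cdot,a)+A\chi(wa).$$

So $\chi(wa)-\chi(w)$ is the unique solution $\Delta_a$ of $A\Delta_a=-C(\cdot,a)$. $\square$

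The lemma implies the known fact that a reachable marking of such a net is determined by the transitions it enables [2]. For us, its point is that the language is determined by data that a few sweeps reveal.

**Theorem 4.2. (Learning Free-Choice Nets)**
There is a Learner that, for every sound free-choice workflow net $N$, asks at most $8n^2$ workflow queries and returns a safe net $N'$ with at most $2n$ places such that $\mathcal L(N')=\mathcal L(N)$. Its runtime is polynomial in $n$ and the length of the runs returned by the Teacher. Every Learner for this class needs $\Omega(n^2)$ queries.

**Proof:**
The Learner finds the clusters with at most $2n^2+1$ queries. It then computes the following data.

- The vector $\chi(\epsilon)$.
- The vectors $\Delta_a=\chi(w_ca)-\chi(w_c)$, for every cluster $c$ and every $a\in c$.
- The order $\prec$. For each cluster $e$, sweep from $w_e$ skipping $e$, and call the resulting word $w'_e$. By Lemma 4.2(1), $e$ is the only cluster enabled after $w'_e$. By Lemma 4.2(2), $U(w'_e)=\{e\}\cup\{c:e\prec c\}$.

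This takes at most $4n+1$ sweeps. The total number of queries is at most $6n^2+n+1\le8n^2$.

The net $N'$ has two places $y_c,\bar y_c$ for each cluster $c$. A marking *encodes* a 0/1-vector $\chi$ if it puts $\chi_c$ tokens on $y_c$ and $1-\chi_c$ tokens on $\bar y_c$. The initial marking encodes $\chi(\epsilon)$. The effect of $a$ on $y_c$ is $\Delta_a(c)$, and its effect on $\bar y_c$ is $-\Delta_a(c)$. A transition $a\in c$ has input arcs of weight 1 from $y_c$, from every $\bar y_e$ with $e\prec c$, and from every place on which its effect is $-1$. Its output weights are its input weights plus its effects, and so they are nonnegative.

Let $w\in\mathcal L(N)$, consider the marking encoding $\chi(w)$, and let $a\in c$. If this marking enables $a$, then $c$ is minimal in $U(w)$, and so $wa\in\mathcal L(N)$. Conversely, let $wa\in\mathcal L(N)$. Then $c$ is minimal in $U(w)$, so $y_c$ and all $\bar y_e$ with $e\prec c$ are marked. The places with effect $-1$ are marked as well, because $\chi(w)+\Delta_a=\chi(wa)$ is a 0/1-vector. So $a$ is enabled, and firing it yields the encoding of $\chi(wa)$. By induction, $\mathcal L(N')=\mathcal L(N)$ and $N'$ is safe.

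For the lower bound, observe that for $k=d=1$ the nets in the proof of Theorem 3.3 are free-choice. $\square$

### 4.3. A Lower Bound on the Runtime

The Learners of Theorems 3.2 and 4.1 ask few queries, but may need time exponential in $n$ to choose them. Some such cost is unavoidable, however the output is represented.

**Theorem 4.3.** Suppose the sound safe workflow nets of fan-in at most 2 can be learned from workflow queries in time polynomial in $n$ and the length of the returned runs. Then $\mathrm P=\mathrm{NP}$.

**Proof:**
Let $\varphi$ be a CNF formula with variables $x_1,\dots,x_s$ and $K$ clauses. Add a fresh variable $x_0$ as a positive literal to every clause. We build a net $N_0$ with one place for each literal over $x_0,\dots,x_s$, and a control token that moves from $i$ to $o$ in three stages.

- *Assignment.* For $l=0,\dots,s$, one of two transitions advances the control token and marks $x_l$ or $\neg x_l$. The stage ends on a place $c_0$.
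- *Evaluation.* For each literal of the $j$-th clause, a transition with a self-loop on that literal moves the control token from $c_{j-1}$ to $c_j$. From each of $c_0,\dots,c_K$, an exit transition leads to the third stage. One further transition $z$ leads from $c_K$ to the third stage.
- *Cleanup.* For $l=0,\dots,s$, one of two transitions advances the control token and consumes the token on $x_l$ or $\neg x_l$.

Obtain $N_1$ from $N_0$ by giving $z$ a self-loop on the place $x_0$. Both nets are safe workflow nets of fan-in at most 2, and their runs have length at most $n$. Thanks to the exit transitions, every firing sequence can be completed to a run, and this can be done in polynomial time. Every transition occurs in a run, since setting $x_0$ to true gives access to every $c_j$. So both nets are sound.

We have $\mathcal L(N_1)\subseteq\mathcal L(N_0)$. The difference consists of the firing sequences of $N_0$ that set $x_0$ to false and contain $z$. It is nonempty iff $\varphi$ is satisfiable.

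Run the Learner, answering according to $N_1$. This takes polynomial time. If some query lies in $\mathcal L(N_0)\setminus\mathcal L(N_1)$, then $\varphi$ is satisfiable. Otherwise all the answers are also valid for $N_0$. The output then describes both languages, so they are equal and $\varphi$ is unsatisfiable. $\square$

## 5. Conclusion

We have determined the number of membership queries needed to learn a Petri net, up to a constant factor, for every fixed bound $k$ and fan-in $d\geq2$. It is polynomial in the number of transitions, and the state explosion affects only the Learner's computation. For sound safe workflow nets and a Teacher who completes runs, a superpolynomial number of queries can be forced only by transitions that both have many input places and violate the free-choice condition. For sound free-choice workflow nets, the computation is polynomial as well.

Several questions remain open. The net returned in Theorem 4.2 is small and safe, but need not be a free-choice workflow net, and the hypotheses of Theorem 3.4 are not nets. It would be useful to stay within the target class in polynomial time. All our deductions rely on the marking being a function of the observed Parikh vector, so silent and duplicate tasks require other ideas. We have also assumed that the Teacher makes no mistakes. Finally, the algorithms have not been implemented. Since the Assistant answers yes/no queries from any source, it could be tested in front of existing automata learning tools.
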